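# A Flow Balance Proof of the Conditional Decomposition for Batch Arrival Multiserver Queues with Setup Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiserver queues with setup time model data centers that switch off unused servers. For the stable M$^X$/M/$c$ queue with exponential, state-dependent setup times, Phung-Duc showed that the queue length, given that all servers are busy, is distributed as a sum of two independent random variables. We prove his factorization in a few lines by balancing the probability flow across one family of cuts. The proof uses no transform and no information about the distribution when some server is off, and the batch size needs only a finite mean.

The first summand is the number of customers in an M$^X$/M/1 queue with a $c$ times faster server. The original paper describes it as the conditional queue length of the M$^X$/M/$c$ queue without setup. We show that this description is correct exactly when customers arrive singly, and we give the missing term for general batches. Flow balance also yields the generating functions of the joint stationary distribution and, under moment conditions on the batch size, the factorial moments.

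## 1 Introduction

A data center can save energy by switching off servers that have no work. The price is delay, because a server must pass through a setup period before it can serve again. Decomposition formulae describe this price by writing the queue length as a part that does not depend on the setup times plus an independent part that does.

For single server queues such formulae are classical. Fuhrmann and Cooper [4] prove one for M/G/1 queues with generalized vacations, and Shanthikumar [10] gives an analytic proof that allows batch arrivals. For several servers and single arrivals, Artalejo et al. [2] and Gandhi et al. [5] study the policy in which servers are set up one at a time. Tian et al. [11] obtain a decomposition for the M/M/$c$ vacation queue under the condition that all servers are busy. Phung-Duc [7] extends this conditional decomposition to batch arrivals and state-dependent setup rates, and interprets its second summand. In [8] he treats single arrivals with setup rates that depend on the queue length.

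The shortest earlier proofs of the conditional decomposition that we know are those of [7, 8]. The proof in [7] has four steps:

1. The balance equations are summed to a functional equation.
2. An unknown boundary probability is eliminated.
3. The result is normalized by L'Hôpital's rule. This involves a derivative that is obtained by recursion over the number of busy servers.
4. A difference quotient is expanded back into a series of tail probabilities.

In this paper we observe that these tail probabilities are, up to a constant, the flows due to setup completions across certain cuts. They can therefore be read directly from the transition rates, and the four steps are not needed. The cut equations form the recursion of an M$^X$/M/1 queue with a different forcing term, so one convolution finishes the proof. Flow balance across cuts and the M$^X$/M/1 recursion are textbook tools (see [1, 6] for the method), and [7] itself uses the lowest of our cuts in step 2. Our contribution is the resulting short proof, under the same assumptions as in [7].

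One statement of [7] needs a correction. Its factorization of the generating function is right, and we prove it in full. However, it identifies the first factor with the conditional queue length of the M$^X$/M/$c$ queue without setup, and this is false unless all batches have size one.

Section 2 defines the model. Section 3 proves the decomposition and the correction, using only Section 2. For completeness, Section 4 recovers the generating functions and moment recursions of [7] without Rouché's theorem. Section 5 discusses special cases and a variant, and Section 6 concludes.

## 2 Model

There are $c\ge1$ servers. Batches arrive according to a Poisson process with rate $\lambda>0$. Their sizes are independent copies of a positive integer random variable $B$, and we write
$$\beta_j=\mathbb P(B=j),\qquad \bar\beta_j=\mathbb P(B\ge j),\qquad \beta(z)=\mathbb E[z^B].$$
Service times are exponential with rate $\mu$. A server that completes a service and finds nobody waiting is switched off. While $i<c$ servers are busy and somebody is waiting, one more server becomes active at rate $\alpha_i>0$. We put $\alpha_c=0$ and assume throughout that
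$$\rho=\frac{\lambda\,\mathbb E[B]}{c\mu}<1 .$$

The state is $(i,n)$, where $i$ is the number of busy servers and $n$ is the number of *waiting* customers. This state is called $(i,i+n)$ in [7]. The transitions are as follows.

| Event | Transition | Rate |
|---|---|---|
| arrival of $b$ customers | $(i,n)\to(i,n+b)$ | $\lambda\beta_b$ |
| service completion, $n\ge1$ | $(i,n)\to(i,n-1)$ | $i\mu$ |
| service completion, $n=0$ | $(i,0)\to(i-1,0)$ | $i\mu$ |
| setup completion, $n\ge1$ | $(i,n)\to(i+1,n-1)$ | $\alpha_i$ |

Ergodicity is assumed in [7], and it follows from $\rho<1$. Indeed, $(0,0)$ can be reached from every state. When $n\ge1$, the function $n+i+K(c-i)$ has drift $\lambda\mathbb E[B]-i\mu-K\alpha_i$, which is negative for every $i$ if $K$ is large. Its drift is finite at the remaining $c+1$ states, so Foster's criterion gives a unique stationary distribution $\pi_{i,n}$.

Let $(C,Q)$ have this distribution. Every value $i=0,\dots,c$ can be reached from $(0,0)$, so $\mathbb P(C=i)>0$. Let $Q^{(i)}$ have the distribution of $Q$ given $C=i$.

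We use one general fact. If a Markov chain has transition rates $\nu(x,y)$, bounded total rates and stationary distribution $\pi$, then every bounded function $h$ has mean drift zero:
$$\sum_x\pi_x\sum_{y\ne x}\nu(x,y)\bigl(h(y)-h(x)\bigr)=0. \tag{1}$$
To see this, multiply the balance equation of $x$ by $h(x)$ and sum; the sums converge absolutely. When $h$ is an indicator, (1) says that *the flow out of a set of states equals the flow into it*.

## 3 Conditional decomposition

### 3.1 The decomposition formula

Let $L$ be the stationary number of customers in the M$^X$/M/1 queue with the same arrivals, service rate $c\mu$ and no setup. We write $(x*y)_n=\sum_{j=0}^n x_jy_{n-j}$ and $\delta=(1,0,0,\dots)$. Define
$$a_0=0,\qquad a_j=\frac{\lambda\bar\beta_j}{c\mu}\quad(j\ge1),\qquad\text{so that}\quad\sum_j a_j=\rho .$$

**Theorem 3.1.** *Let $\rho<1$. Then $0<\mathbb E[Q^{(c-1)}]<\infty$ and*
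$$Q^{(c)}\overset{d}{=}L+Q_{Res},$$
*where $Q_{Res}$ is independent of $L$ and has the distribution*
$$q_n=\frac{\mathbb P(Q^{(c-1)}>n)}{\mathbb E[Q^{(c-1)}]},\qquad n\ge0 .$$

*Proof.* Let $p$ and $\ell$ be the distributions of $Q^{(c)}$ and $L$. For $n\ge0$, the chain leaves the set $\{(c,k):k\ge n\}$ only by a service completion at $(c,n)$. It enters the set by a batch of size at least $j$ at $(c,n-j)$, or by a setup completion at $(c-1,k)$ with $k>n$. Hence
$$c\mu\,\pi_{c,n}=\lambda\sum_{j=1}^n\bar\beta_j\,\pi_{c,n-j}+\alpha_{c-1}\,\mathbb P(C=c-1,\ Q>n). \tag{2}$$
Dividing by $c\mu\,\mathbb P(C=c)$ gives $p_n=(a*p)_n+\kappa\,\mathbb P(Q^{(c-1)}>n)$ for a constant $\kappa>0$. Summing over $n$ gives $1=\rho+\kappa\,\mathbb E[Q^{(c-1)}]$. So this mean is positive and finite, and
$$p=a*p+(1-\rho)\,q. \tag{3}$$

In the single server queue, flow balance for the set $\{n,n+1,\dots\}$ gives $\ell_n=(a*\ell)_n$ for $n\ge1$. Summing gives $1-\ell_0=\rho$, so
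$$\ell=a*\ell+(1-\rho)\,\delta. \tag{4}$$

Convolving (4) with $q$ shows that $\ell*q$ satisfies (3). Since $a_0=0$, equation (3) determines $p_0,p_1,\dots$ one after another. Therefore $p=\ell*q$. $\square$

**Remark 1.** Since $\sum_j a_jz^j=\lambda z(1-\beta(z))/(c\mu(1-z))$ for $|z|<1$, equation (4) gives
$$\mathbb E[z^L]=\frac{(c\mu-\lambda\mathbb E[B])(z-1)}{(c\mu+\lambda)z-\lambda z\beta(z)-c\mu}.$$
This is the function $g(z)$ of [7, Section 5], and $q_n$ is the $q_{c-1,n}$ defined there. Thus Theorem 3.1 is exactly the factorization derived in [7].

**Remark 2.** A queue of length $k$ contains one customer with exactly $n$ others ahead if $k>n$, and none otherwise. Hence $Q_{Res}$ is the number of waiting customers ahead of an arbitrary waiting customer when $c-1$ servers are busy. This interpretation is due to [7].

### 3.2 The system without setup time

Let $u_k$ be the stationary probability of $k$ customers in the ordinary M$^X$/M/$c$ queue with the same $\lambda$, $B$ and $\mu$. Let $Q^{(c)}_{ON\text{-}IDLE}$ be its number of waiting customers, given that all servers are busy. In [7], $g(z)$ is described as the generating function of this variable. But a batch that finds idle servers may occupy all of them and form a queue at the same instant, and this produces an additional term.

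**Theorem 3.2.** *Let $\rho<1$, and let $R$ have probabilities proportional to*
$$e_n=\sum_{k=0}^{c-1}u_k\,\bar\beta_{c+n-k},\qquad n\ge0 .$$
*Then, with independent summands,*
$$Q^{(c)}_{ON\text{-}IDLE}\overset{d}{=}L+R,\qquad\text{and hence}\qquad Q^{(c)}+R\overset{d}{=}Q^{(c)}_{ON\text{-}IDLE}+Q_{Res}.$$
*The identity $Q^{(c)}\overset{d}{=}Q^{(c)}_{ON\text{-}IDLE}+Q_{Res}$, with independent summands, holds if and only if $\beta_1=1$.*

*Proof.* Flow balance for the set $\{k:k\ge c+n\}$ reads
$$c\mu\,u_{c+n}=\lambda\sum_{j=1}^n\bar\beta_j\,u_{c+n-j}+\lambda e_n .$$
This is (2) with a different last term. Normalizing and summing as before gives (3) for the distribution of $Q^{(c)}_{ON\text{-}IDLE}$, with the distribution of $R$ in place of $q$. The first identity follows, and Theorem 3.1 then gives the second.

If $\beta_1=1$, then $e_n=0$ for $n\ge1$, so $R=0$. Otherwise $e_1\ge u_{c-1}\bar\beta_2>0$, so $\mathbb P(R=0)<1$. Since $q_0>0$,
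$$\mathbb P\bigl(Q^{(c)}_{ON\text{-}IDLE}+Q_{Res}=0\bigr)=(1-\rho)\,\mathbb P(R=0)\,q_0<(1-\rho)\,q_0=\mathbb P(Q^{(c)}=0).\qquad\square$$

**Remark 3.** Take $c=1$, $B=2$, $\lambda=\alpha_0=1$ and $\mu=4$, so that $\rho=1/2$. Then $\mathbb P(Q^{(0)}=2k)=2^{-k-1}$ for $k\ge0$, which gives $q_0=1/4$, and $R$ is uniform on $\{0,1\}$. The two probabilities in the last display are $1/16$ and $1/8$.

## 4 Analysis of the model

### 4.1 Generating functions

For $i<c$, a setup completion takes the chain out of $\{(i,k):k\ge n\}$ from any state with $k\ge1$. Geometric weights on the cut cancel these additional exits. The outcome is a scalar recursion of the kind introduced by Ramaswami [9]. It is also related to the clearing analysis of Doroudi et al. [3], which treats single arrivals.

For $|z|\le1$, let
$$\Pi_i(z)=\sum_{n\ge0}\pi_{i,n}z^n,\qquad f_i(z)=(\lambda+i\mu+\alpha_i)z-\lambda z\beta(z)-i\mu .$$
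For $1\le i<c$ we have $f_i(0)<0<f_i(1)$, so we may choose a zero $z_i\in(0,1)$ of $f_i$. We put $z_c=1$, which is a zero of $f_c$.

**Theorem 4.1.** *Let $\rho<1$. For $1\le i\le c$ and $n\ge1$,*
$$(\lambda+\alpha_0)\,\pi_{0,n}=\lambda\sum_{j=1}^n\beta_j\,\pi_{0,n-j}, \tag{5}$$
$$i\mu\,\pi_{i,0}=\alpha_{i-1}\sum_{k>0}\pi_{i-1,k}, \tag{6}$$
$$i\mu\,\pi_{i,n}=\lambda\sum_{j=1}^n\pi_{i,n-j}\sum_{b\ge j}\beta_b\,z_i^{\,b-j+1}+\alpha_{i-1}\sum_{k>n}\pi_{i-1,k}\,z_i^{\,k-n}. \tag{7}$$
*Consequently $\Pi_0(z)=(\lambda+\alpha_0)\pi_{0,0}/(\lambda+\alpha_0-\lambda\beta(z))$ and*
$$f_i(z)\,\Pi_i(z)=\alpha_{i-1}\Bigl[\Pi_{i-1}(z)-\Pi_{i-1}(1)+\frac z{z_i}\bigl(\Pi_{i-1}(1)-\Pi_{i-1}(z_i)\bigr)\Bigr]. \tag{8}$$

*Proof.* Equation (5) is the balance equation of $(0,n)$. Multiplying it by $z^n$ and summing gives $\Pi_0$. Equation (6) is flow balance for the set $\{C\ge i\}$.

For (7), write $s=z_i$. Apply (1) with $h(i,k)=s^{k-n+1}$ for $k\ge n$, and $h=0$ at all other states. The drift of $h$ is as follows.

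- At $(i,k)$ with $k>n$, it is $-s^{k-n}f_i(s)=0$.
- At $(i,n)$, it is $-f_i(s)-i\mu=-i\mu$.
- At $(i,n-j)$ with $1\le j\le n$, it is $\lambda\sum_{b\ge j}\beta_bs^{b-j+1}$.
- At $(i-1,k)$ with $k>n$, it is $\alpha_{i-1}s^{k-n}$.

It vanishes elsewhere, including at $(i+1,0)$, because $h(i,0)=0$. This proves (7).

Now multiply (7) by $z^n$, sum over $n\ge1$ and add (6). For $|z|<1$ and $z\ne s$, the identity $\sum_{n<k}z^ns^{k-1-n}=(z^k-s^k)/(z-s)$ gives
$$i\mu\,\Pi_i(z)=\lambda sz\,\frac{\beta(z)-\beta(s)}{z-s}\,\Pi_i(z)+\alpha_{i-1}\Bigl[s\,\frac{\Pi_{i-1}(z)-\Pi_{i-1}(s)}{z-s}+\Pi_{i-1}(1)-\Pi_{i-1}(s)\Bigr].$$
Since $f_i(s)=0$, we have $f_i(z)=i\mu(z-s)/s-\lambda z(\beta(z)-\beta(s))$. Multiplying the last display by $(z-s)/s$ therefore gives (8), which extends to all $|z|\le1$ by continuity. $\square$

**Remark 4.** Equations (5)–(7) express every $\pi_{i,n}$ as a multiple of $\pi_{0,0}$ without subtraction. The value of $\pi_{0,0}$ is fixed by $\sum_i\Pi_i(1)=1$. For $1\le i<c$, the mass $\Pi_i(1)$ follows from (8) at $z=1$, and $\Pi_c(1)$ follows from the case $k=0$ of the next theorem.

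### 4.2 Factorial moments

Let $M_{i,k}=\sum_n\binom nk\pi_{i,n}=\Pi_i^{(k)}(1)/k!$ and $b_l=\sum_{j\ge1}\binom jl\bar\beta_j$. Thus $b_0=\mathbb E[B]$, and $b_l=\mathbb E\binom{B+1}{l+1}$ for $l\ge1$. In this subsection, terms containing $\alpha_{-1}$ or $\alpha_c$ are omitted.

**Theorem 4.2.** *Let $\rho<1$, $k\ge0$ and $\mathbb E[B^{k+1}]<\infty$. Then $M_{c,k}$ and $M_{i,k+1}$ $(i<c)$ are finite, and for $0\le i\le c$,*
$$i\mu M_{i,k}+\alpha_i\bigl(M_{i,k+1}+\mathbf 1_{\{k\ge1\}}M_{i,k}\bigr)=\lambda\sum_{l=0}^kb_lM_{i,k-l}+\alpha_{i-1}M_{i-1,k+1}. \tag{9}$$

*Proof.* For all $n\ge0$,
$$i\mu\,\pi_{i,n}+\mathbf 1_{\{n\ge1\}}\,\alpha_i\,\mathbb P(C=i,\ Q\ge n)=\lambda\sum_{j=1}^n\bar\beta_j\pi_{i,n-j}+\alpha_{i-1}\mathbb P(C=i-1,\ Q>n).$$
For $n\ge1$ this is flow balance for $\{C=i,\ Q\ge n\}$. For $n=0$ it is (6), or trivial if $i=0$. Multiply by $\binom nk$ and sum over $n$, using
$$\sum_{n<m}\binom nk=\binom m{k+1},\qquad \binom nk=\sum_{l=0}^k\binom jl\binom{n-j}{k-l}.$$
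All terms are nonnegative, so this proves (9) as an identity in $[0,\infty]$.

For $i<c$, the right side of (9) bounds $\alpha_iM_{i,k+1}$. Finiteness follows by induction on $k$ and, for each $k$, on $i$. For $i=c$ we use Theorem 3.1. We have $\mathbb E\binom{Q_{Res}}k=M_{c-1,k+1}/M_{c-1,1}<\infty$. By (4), $\ell=(1-\rho)\sum_{m\ge0}a^{*m}$, so $L$ is a geometric sum of independent variables with distribution $a/\rho$. These have a finite $k$-th moment because $b_k<\infty$, and hence so does $L$. $\square$

**Remark 5.** Solving (9) for $M_{i,k+1}$ when $i<c$, and for $M_{c,k}$ when $i=c$, gives the recursions of [7, Theorems 3.2 and 3.3] in terms of binomial moments. For the first moment, (6) converts one form into the other. The case $i=0$ of (9) supplies the initial values.

## 5 Special cases and variant models

### 5.1 Staggered setup and vacations

The choice $\alpha_i=\alpha$ for $i<c$ gives the staggered setup policy of [2, 5]. The choice $\alpha_i=(c-i)\alpha$ gives the vacation model of [11]. Theorem 3.1 covers both with arbitrary batches, provided $\rho<1$. For single arrivals, (3) becomes $p_n=\rho p_{n-1}+(1-\rho)q_n$ with $p_{-1}=0$. In that case $L$ and $Q^{(c)}_{ON\text{-}IDLE}$ both have the geometric distribution $(1-\rho)\rho^n$.

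### 5.2 Queue-length-dependent setup

Suppose that the setup rate at $(i,n)$ is $\min(n,c-i)\alpha$ with $\alpha>0$, and that $\rho<1$. These rates are bounded, and they are at least $\alpha$ when $n\ge1$ and $i<c$. The stability argument of Section 2 therefore applies.

At $(c-1,n)$ the setup rate equals $\alpha$ for every $n\ge1$. Hence (2) holds with $\alpha_{c-1}=\alpha$, and Theorems 3.1 and 3.2 hold with unchanged proofs. This gives the conditional decomposition of [8], together with its extension to batch arrivals.

## 6 Concluding remarks

We have derived the conditional decomposition of [7] from the cut equation (2). While all servers are busy, the queue moves like a single server queue, and the rest of the system affects its distribution only through the forcing term in (3). Different ways of reaching the all-busy states thus change only the second summand. Setup completions give $Q_{Res}$, and batches that overflow the idle servers of the ordinary M$^X$/M/$c$ queue give $R$. The argument relies on exponential service times and on customers leaving one at a time, since these properties give each cut a single exit.
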